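\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}
\title{A Subspace Approach to Distributed Broadcast for Quasi-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Cao, Shao, Yang and Dobre: when the storage hypergraph is a quasi-tree, their distributed broadcast for quasi-trees (DBQT) algorithm delivers all $W$ data segments to all users in $W-\Delta$ broadcasts, where $\Delta$ is the min-cut capacity, and no linear scheme uses fewer. We work in their model, in which coding is linear over the reals and each segment is stored by at least two users but not by all. The key observation is that the blocks of segments encoded by DBQT all span the same space once the broadcasts are added to them. This identity replaces the path-by-path decoding argument of the original proof, and it holds for every choice that the algorithm leaves open.
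\end{abstract}

\section{Introduction}
In many networks, data is scattered among users and no server holds a complete copy. When the users share a broadcast channel, coding lets one transmission serve several of them at once, even if they are missing different pieces.

The distributed broadcast problem asks how many transmissions are needed before everyone has all the data. Cao, Shao, Yang and Dobre \cite{CSYD} describe the initial storage by a weighted hypergraph. Their main theorem \cite[Thm.~4.3]{CSYD} concerns quasi-trees, the connected hypergraphs that are disconnected by deleting any edge. It states that an explicit linear algorithm, DBQT, is optimal on quasi-trees and takes $W-\Delta$ broadcasts, where $W$ is the number of segments and $\Delta$ is the min-cut capacity.

The problem is also known as cooperative data exchange \cite{CDE}, a combinatorial form of communication for omniscience \cite{CN}. Its optimum is given by an integer program of cut-set constraints \cite{CW}. Li and Gastpar \cite{LG} attain the optimum with maximum distance separable (MDS) codes, and their search algorithm merges sufficiently overlapping sets of segments, a counting relative of the step used here. Their decoding theorem is free to choose the coefficients. DBQT fixes them, and the resulting code need not be MDS (Section~\ref{sec:disc}).

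Quasi-trees appeared earlier in secret key generation. Courtade and Halford \cite[Lemma~4]{CH} obtained the optimum $W-1$ for unit weights, using sums of two segments. Zhou and Chan \cite[Prop.~4.1]{ZC} showed that the secrecy capacity is the least edge weight, which is the asymptotic counterpart of the formula $W-\Delta$. These works account for the value of the optimum, but they use other codes. The only earlier proof we know that DBQT attains it is the one sketched in \cite{CSYD}.

We prove the whole theorem, in the model of \cite{CSYD} recalled in Section~\ref{sec:model}, without invoking any of these results. The argument is simpler in three places.
\begin{itemize}
\item \emph{Decoding.} The proof in \cite{CSYD} constructs paths from the first sender to the other senders, and then uses paths from each user back to the first sender. We replace both stages by one equality of subspaces, \eqref{eq:key}. This is the main simplification.
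\item \emph{Lower bound.} We track one quantity that grows by at most one per slot. No reduction to disconnected hypergraphs is needed.
\item \emph{Preliminaries.} Two textbook devices, breadth-first search and polynomial interpolation, replace a longest-path argument and a determinant reduction.
\end{itemize}

{\it Notations:} Vectors are bold, sets of users or segments are calligraphic (except for edges), and $[n]\triangleq\{1,\dots,n\}$. Spans and dimensions are taken over $\mathbb{R}$.

\section{Problem Formulation}\label{sec:model}
We begin with the model of \cite{CSYD}.

\textbf{Data segments}: The data is a set $\mc{W}=\{\bm{s}_1,\dots,\bm{s}_W\}$ of $W\ge1$ linearly independent real vectors.

\textbf{Users}: User $v\in\mc{V}=[V]$ stores a subset $\mc{A}_v\subseteq\mc{W}$. For $\mc{X}\subseteq\mc{V}$, let $\mc{A}_{\mc{X}}\triangleq\bigcup_{v\in\mc{X}}\mc{A}_v$. Each segment is stored by at least two users but not by all.\footnote{In \cite{CSYD} this is implicit: edges have size strictly between $1$ and $V$ (Def.~3.2), and their weights sum to $W$ (Lemma~3.1). The theorem relies on it. A segment stored by everyone would be counted in $W$ but need no broadcast, and a segment stored only by a silent user would never be delivered.}

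\textbf{Broadcasts}: In each slot, one user sends to all the others a linear combination of its stored segments and the earlier broadcasts.

A scheme \emph{succeeds} if, for every user $v$, the span of $\mc{A}_v$ and the broadcasts contains $\mc{W}$. The least number of slots in a successful scheme is denoted by $T^*$.

\section{A Hypergraph Representation}
This section collects the few hypergraph notions that the proof uses and then establishes the lower bound.

\subsection{Hypergraph}
\begin{defi}
For $e\subseteq\mc{V}$, let $\mc{S}_e$ be the set of segments stored by exactly the users in $e$. The storage hypergraph $\mc{H}=(\mc{V},\mc{E},w)$ has an edge $e$ of weight $w(e)=|\mc{S}_e|$ whenever $\mc{S}_e\neq\emptyset$.
\end{defi}

Thus the sets $\mc{S}_e$, $e\in\mc{E}$, partition $\mc{W}$. User $v$ stores all of $\mc{S}_e$ if $v\in e$, and none of it otherwise.

\subsection{Definitions}
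\subsubsection{Cut}
Split $\mc{V}$ into nonempty sets $\mc{X}$ and $\mc{Y}=\mc{V}\setminus\mc{X}$. The weight $\delta_{\mc{H}}(\mc{X})$ of this cut is the total weight of the edges meeting both sides, that is,
\[
\delta_{\mc{H}}(\mc{X})=|\mc{A}_{\mc{X}}\cap\mc{A}_{\mc{Y}}|.
\]
The \emph{min-cut capacity} $\Delta_{\mc{H}}$ is the least weight of a cut.

\subsubsection{Connected, Quasi-tree}
Two vertices are adjacent if some edge contains both, and $\mc{H}$ is \emph{connected} if the resulting graph on $\mc{V}$ is connected. In that case every vertex lies in an edge.

\begin{defi}
A quasi-tree is a connected hypergraph that becomes disconnected when any one edge is deleted and all vertices are kept.
\end{defi}

Delete an edge $e$ of a quasi-tree $\mc{T}$, and let $\mc{X}$ be a component of what remains. Only $e$ can cross this cut, so
\begin{equation}\label{eq:heavy}
|\mc{S}_e|\ge\Delta_{\mc{T}}\qquad\text{for every edge } e.
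\end{equation}

\subsection{Example}\label{sec:ex}
Take the six-vertex hypergraph of \cite[Fig.~1]{ZC} with two segments on each edge:
\begin{gather*}
\mc{S}_{\{1,2,4\}}=\{\bm{s}_1,\bm{s}_2\},\qquad
\mc{S}_{\{1,3,6\}}=\{\bm{s}_3,\bm{s}_4\},\\
\mc{S}_{\{2,3,5\}}=\{\bm{s}_5,\bm{s}_6\}.
\end{gather*}
The edges form a cycle through users $1$, $2$ and $3$, yet deleting an edge isolates one of the users $4$, $5$ and $6$. This is a quasi-tree with $W=6$ and min-cut capacity $2$.

\subsection{A lower bound}
\begin{thm}[{\cite[Thm.~3.2]{CSYD}}]\label{thm:bound}
For every storage hypergraph $\mc{H}$, we have $T^*\ge W-\Delta_{\mc{H}}$.
\end{thm}

\begin{proof}
Fix a successful scheme and a minimum cut with sides $\mc{X}$ and $\mc{Y}$. For each side, take the dimension of the span of its stored segments and the broadcasts made so far. The sum of the two dimensions starts at $|\mc{A}_{\mc{X}}|+|\mc{A}_{\mc{Y}}|=W+\Delta_{\mc{H}}$ and ends at $2W$. Each broadcast raises the sum by at most one, because it already lies in the span on the sender's side.
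\end{proof}

This count amounts to adding the standard cut-set constraints \cite{CN,CW} for $\mc{X}$ and $\mc{Y}$, as is done for a cut of weight zero in \cite[Lemma~4]{CH}.

\section{Distributed Broadcast for Quasi-trees}
Let the storage hypergraph be a quasi-tree $\mc{T}$, and write $\Delta=\Delta_{\mc{T}}$. Algorithm~\ref{algo} restates DBQT from \cite[Sec.~IV]{CSYD}. Section~\ref{sec:rep} specifies the senders, and Section~\ref{sec:code} proves that every run is optimal.

\begin{algorithm}[t]
\caption{DBQT (Cao, Shao, Yang and Dobre \cite{CSYD})}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} A quasi-tree with min-cut capacity $\Delta$.
\State Choose ordered representative vertices $v_1^*,\dots,v_{V^*}^*$
\For{$i=1,\dots,V^*$}
  \State $\mc{N}_i=\mc{A}_{v_i^*}\setminus\bigcup_{j<i}\mc{A}_{v_j^*}$ and $\mc{D}_i=\emptyset$
  \If{$i>1$}
    \State Choose an edge $e_i$ containing $v_i^*$ and some $v_j^*$, $j<i$
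    \State Choose $\mc{D}_i\subseteq\mc{S}_{e_i}$ with $|\mc{D}_i|=\Delta$
  \EndIf
  \State List the \emph{block} $\mc{Z}_i=\mc{N}_i\cup\mc{D}_i$ as $\bm{x}_1,\dots,\bm{x}_n$
  \For{$\tau=0,\dots,n-\Delta-1$}
    \State User $v_i^*$ broadcasts $\sum_{k=1}^n k^{\tau}\bm{x}_k$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Ordered representative vertices}\label{sec:rep}
\begin{defi}\label{def:rep}
Distinct vertices $v_1^*,\dots,v_{V^*}^*$ are ordered representative vertices if every edge contains one of them and each $v_i^*$ with $i>1$ is adjacent to an earlier one.
\end{defi}

The second condition says that each initial part of the sequence induces a connected subhypergraph, which is the wording of \cite{CSYD}. Such a sequence exists: list $\mc{V}$, or any connected vertex set meeting all edges, in breadth-first order. What follows applies to every such sequence, however it was found.

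The remaining steps of Algorithm~\ref{algo} can always be carried out. The edge $e_i$ exists by Definition~\ref{def:rep}, the set $\mc{D}_i$ exists by \eqref{eq:heavy}, and $v_i^*$ stores all of $\mc{Z}_i$. Every block has at least $\Delta$ segments, since $\mc{Z}_1=\mc{A}_{v_1^*}$ contains some $\mc{S}_e$ and each later $\mc{Z}_i$ contains $\mc{D}_i$.

\subsection{Coded broadcast}\label{sec:code}
Fix a run of the algorithm, and let $\mc{B}$ be the set of all its broadcasts. For $\mc{D}\subseteq\mc{W}$, define
\[
\cl{\mc{D}}\triangleq\operatorname{span}(\mc{D}\cup\mc{B}).
\]
This is what a holder of $\mc{D}$ can compute when the run is over. The next lemma is the erasure-decoding property \cite[Lemma~4.2]{CSYD}, restated as an equality. Its proof is the usual interpolation argument for Reed--Solomon codes.

\begin{lem}\label{lem:block}
If $\mc{D}\subseteq\mc{Z}_i$ and $|\mc{D}|\ge\Delta$, then $\cl{\mc{D}}=\cl{\mc{Z}_i}$.
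\end{lem}

\begin{proof}
List $\mc{Z}_i$ as $\bm{x}_1,\dots,\bm{x}_n$, as in the algorithm. The span of $\mc{B}$ contains $\sum_k p(k)\bm{x}_k$ for every polynomial $p$ of degree less than $n-\Delta$. Given $\bm{x}_m\notin\mc{D}$, take
\[
p(y)=\prod_{k\ne m,\ \bm{x}_k\notin\mc{D}}(y-k),
\]
which has degree $n-|\mc{D}|-1<n-\Delta$. The sum is then $p(m)\bm{x}_m$ plus a combination of $\mc{D}$, and $p(m)\ne0$. Hence $\bm{x}_m\in\cl{\mc{D}}$.
\end{proof}

\begin{thm}[{\cite[Thm.~4.3]{CSYD}}]\label{thm:main}
In the model of Section~\ref{sec:model}, every run of DBQT on a quasi-tree succeeds and makes exactly $W-\Delta$ broadcasts. Hence DBQT is optimal and $T^*=W-\Delta$.
\end{thm}

\begin{proof}
The sets $\mc{N}_i$ partition $\mc{W}$, since every edge contains a representative. More precisely, for every edge $e$,
\begin{equation}\label{eq:home}
\mc{S}_e\subseteq\mc{N}_j\subseteq\mc{Z}_j
\quad\text{for the least $j$ with $v_j^*\in e$.}
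\end{equation}
For $i>1$, taking $e=e_i$ gives $\mc{D}_i\subseteq\mc{N}_j$ for some $j<i$. In particular $|\mc{Z}_i|=|\mc{N}_i|+\Delta$, while $\mc{Z}_1=\mc{N}_1$. The number of broadcasts is therefore $\sum_i(|\mc{Z}_i|-\Delta)=W-\Delta$.

Since $\mc{D}_i$ lies in both $\mc{Z}_i$ and the earlier block $\mc{Z}_j$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:key}
\cl{\mc{Z}_i}=\cl{\mc{D}_i}=\cl{\mc{Z}_j}.
\end{equation}
So every $\cl{\mc{Z}_i}$ equals $\cl{\mc{Z}_1}$, and this common space contains $\mc{W}$ because the blocks cover $\mc{W}$.

Each user stores some $\mc{S}_e$, which consists of at least $\Delta$ segments of one block by \eqref{eq:heavy} and \eqref{eq:home}. By Lemma~\ref{lem:block}, $\cl{\mc{S}_e}$ is the common space, so the user recovers $\mc{W}$. Optimality follows from Theorem~\ref{thm:bound}.
\end{proof}

\subsection{Discussion}\label{sec:disc}
The proof is now complete, and we add three remarks.

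\subsubsection{The hypothesis}
Only connectivity and \eqref{eq:heavy} were used. Theorem~\ref{thm:main} thus holds, with the same proof, for every connected storage hypergraph that is disconnected by deleting some edge of least weight.

\subsubsection{The example}
In Section~\ref{sec:ex}, choose the representatives $1,2$ and list each block by increasing index, as in \cite{CSYD}. The four broadcasts are
\begin{align*}
&\bm{s}_1+\bm{s}_2+\bm{s}_3+\bm{s}_4, &&\bm{s}_1+2\bm{s}_2+3\bm{s}_3+4\bm{s}_4,\\
&\bm{s}_1+\bm{s}_2+\bm{s}_5+\bm{s}_6, &&\bm{s}_1+2\bm{s}_2+3\bm{s}_5+4\bm{s}_6.
\end{align*}
Any two segments of one block determine all six. Two arbitrary segments need not: $\bm{s}_3-\bm{s}_5$ lies in the span of the broadcasts, so $\cl{\{\bm{s}_3,\bm{s}_5\}}$ has dimension at most five. The code as a whole is therefore not MDS, which is why \eqref{eq:home} is needed.

\subsubsection{The value alone}
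If one wants only $T^*=W-\Delta$ for quasi-trees, and not the statement about DBQT, one can run the two-term code of \cite[Lemma~4]{CH} in $\Delta$ layers. Working with spans removes its inductive construction as well. By \eqref{eq:heavy}, we can mark segments $\bm{s}_{e,1},\dots,\bm{s}_{e,\Delta}$ on each edge $e$. Every unmarked segment, and every difference $\bm{s}_{e,k}-\bm{s}_{f,k}$ with $e\cap f\ne\emptyset$, can be sent by some user. Broadcast a maximal independent subset of these vectors. It has at most $W-\Delta$ members, since in each vector the coefficients of the $k$-th marked segments sum to zero for every $k\in[\Delta]$. By connectivity, its span contains $\bm{s}_{e,k}-\bm{s}_{f,k}$ for all edges $e,f$. The marked segments of any one edge then determine $\mc{W}$, and Theorem~\ref{thm:bound} supplies the matching bound.

\section{Conclusions}
This paper reproved that DBQT is optimal among linear schemes on quasi-trees, for every admissible choice of senders and overlaps. The lower bound is a dimension count across one cut. Decodability follows because blocks that share $\Delta$ segments span the same space together with the broadcasts, and every user holds $\Delta$ segments of some block.

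\end{document}
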